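# Exact belief propagation for CDMA multiuser detection: when short cycles matter in a densely connected graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Detecting $K$ binary symbols from $N$ chips of a CDMA signal is an inference problem on a complete bipartite graph. Kabashima [1] argued that belief propagation (BP) works on this graph despite its short cycles. He simplified BP by the central limit theorem, obtaining an instance of what is now called approximate message passing (AMP), and derived its density evolution. That prediction has since been proved for AMP [2, 3, 4]. BP itself has been analysed for sparse spreading [5, 6] and, on the dense graph, for quadratic problems [7, 8]. This leaves open what the unsimplified algorithm does with binary symbols, and whether the simplification ever loses or gains anything.

We answer this in the large-system limit, for a fixed load, bounded noise and a fixed number of updates. With binary spreading codes, the field vectors of BP and AMP remain at bounded Euclidean distance in probability, even without noise. With Gaussian codes and noise level $\sigma$, the same holds until $\log(1/\sigma)$ approaches the total entropy of the current beliefs, which requires exponentially small noise. Just above that point, the next BP update recovers every bit. Just below it, for any update after the first, there is a window of width of order $\sqrt{K\log K}$ in which the update raises the bit error rate to $1/2$. We locate both edges of this window to leading order. Such a collapse is impossible on a graph without cycles, and AMP does not suffer from it.

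## 1 Multiuser detection and belief propagation

The received signal is

$$y=Sb+\sigma n,\qquad S_{\mu k}=s_{\mu k}/\sqrt N, \tag{1}$$

where $b$ is uniform on $\{\pm1\}^K$, $n$ is standard Gaussian in $\mathbb R^N$, and $b$, $n$ and the $s_{\mu k}$ are independent. We speak of *binary codes* when the $s_{\mu k}$ are uniform signs, as in [1], and of *Gaussian codes* when they are standard normal. The load $\beta=K/N$ is fixed and $K\to\infty$. The noise level $\sigma$ is known and bounded, and may depend on $K$. We put $L=\log(1/\sigma)$.

Let $S_\mu$ be row $\mu$ of $S$, and let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. Starting from $u^0=0$, BP computes $g_k^t=\sum_\mu u^t_{\mu k}$, $g^t_{\mu k}=g^t_k-u^t_{\mu k}$ and

$$u^{t+1}_{\mu k}=\frac12\log\frac{\sum_{x:\,x_k=+1}\varphi_\sigma(y_\mu-S_\mu\cdot x)\exp\sum_{l\ne k}g^t_{\mu l}x_l}{\sum_{x:\,x_k=-1}\varphi_\sigma(y_\mu-S_\mu\cdot x)\exp\sum_{l\ne k}g^t_{\mu l}x_l}, \tag{2}$$

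with $x\in\{\pm1\}^K$. These are the BP equations of [1] with $\hat m_{\mu k}=\tanh u_{\mu k}$. For binary codes we allow $\sigma=0$, reading $\varphi_0$ as the indicator of zero. The bit error rate (BER) of BP is $P^t_b=\mathbb P(\operatorname{sign}g^t_k\ne b_k)$, which does not depend on $k$.

The simplified algorithm, AMP, starts from $h^0=0$ and $r^{-1}=0$. With $m^t=\tanh h^t$, $Q^t=|m^t|^2/K$ and $A^t=(\sigma^2+\beta(1-Q^t))^{-1}$, it computes

$$r^t=A^t\big(y-Sm^t+\beta(1-Q^t)r^{t-1}\big),\qquad h^{t+1}=S^{\mathsf T}r^t+A^tm^t. \tag{3}$$

Here $|\cdot|$ is the Euclidean norm. Eq. (3) is the result of summing the chipwise recursions of [1] over $\mu$.

## 2 Density evolution and its range of validity

Write $\langle\cdot\rangle_E$ for the average over $a\sim\mathcal N(E,E)$, and define

$$\mathrm{mmse}(E)=\langle\operatorname{sech}^2a\rangle_E,\qquad H(E)=\langle\log(1+e^{-2a})\rangle_E,\qquad V(E)=\langle a^2\operatorname{sech}^2a\rangle_E.$$

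The first two are the mean square error and the conditional entropy of a bit sent through a Gaussian channel, and they decrease strictly in $E$. They also equal $\langle(1-\tanh a)^2\rangle_E$ and $\langle\log(2\cosh a)-a\tanh a\rangle_E$, respectively. The density evolution of [1] is

$$E^0=0,\qquad E^{t+1}=\frac1{\sigma^2+\beta\,\mathrm{mmse}(E^t)}. \tag{4}$$

It predicts the BER $\Phi(-\sqrt{E^t})$, where $\Phi$ is the normal distribution function.

Let $H_t$ and $V_t$ denote $H(E^t)$ and $V(E^t)$ evaluated at $\sigma=0$. Then $\log2=H_0>H_1>\cdots$, and $H(E^t)\ge H_t$ for every $\sigma$.

**Theorem 1 (agreement).** *Fix $t\ge1$. Suppose that the codes are binary, or that they are Gaussian and $\limsup L/K<H_{t-1}$. Then $|g^t-h^t|$ is bounded in probability, and $P_b^t-\Phi(-\sqrt{E^t})\to0$.*

**Theorem 2 (recovery in one update).** *Let the codes be Gaussian and fix $t\ge0$. Suppose that $(L-KH_t)/\sqrt K\to\infty$ and, if $t\ge1$, that $\limsup L/K<H_{t-1}$. With probability tending to one, BP decides every bit correctly at update $t+1$ and at all later updates.*

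**Theorem 3 (collapse).** *Let the codes be Gaussian, fix $t\ge1$ and $\xi>0$, and put*

$$L_\xi=KH_t-\xi\sqrt{V_tK\log K}.$$

*(a) If $\xi>1$ and $L\le L_\xi$, then $P_b^{t+1}-\Phi(-\sqrt{E^{t+1}})\to0$.*

*(b) If $\xi<1$ and $L=L_\xi$, then $P_b^{t+1}\to1/2$. Moreover, $|g_k^{t+1}|=K^{(1-\xi^2)/4+o(1)}$ in probability.*

Thus in case (b) BP becomes almost certain of decisions that are wrong half of the time. We know of no earlier proof of Theorem 1 even at fixed noise.

The mechanism behind the proofs is as follows. One chip compares candidates $x$ at resolution $\sigma$. A candidate that fits the chip stands out from the Gaussian background only if its current probability is at least of order $\sigma$. The true vector has probability about $e^{-KH_t}$, which explains Theorem 2. For $t=0$ this is the threshold of random number partitioning [9, 10].

For $t\ge1$, however, some false candidates are more probable than the true one. At $L=L_\xi$, about $K^{(1-\xi^2)/2}$ chips are fitted by a false candidate that stands out, while the true vector stands out at none. Each such chip sends messages of order one to the users.

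**Corollary.** *Take Gaussian codes and $\sigma=e^{-cK}$, where $0<c<\log2$ and $c\notin\{H_1,H_2,\dots\}$. Put*

$$\beta(c)=1\big/\max\{E\,\mathrm{mmse}(E):H(E)\ge c\}.$$

*If $\beta<\beta(c)$, BP recovers all bits in a bounded number of updates, with probability tending to one. Otherwise $\inf_{t\ge1}\lim_K P_b^t>0$.*

*Proof.* At $\sigma=0$, the sequence $E^t$ increases strictly to the smallest solution of $\beta E\,\mathrm{mmse}(E)=1$, or to infinity if there is none. Hence some $H_t$ is below $c$ exactly when $\beta<\beta(c)$. Apply Theorem 2 at the first such $t$, or Theorem 1 if there is none. ∎

For small $c$, $\beta(c)$ equals the noiseless threshold of AMP, about $2.085$ [11]. It diverges as $c\uparrow\log2$.

## 3 Finite-size estimates for the simplified algorithm

From now on $t$ is fixed and $s\le t+1$. The letters $C,c$ denote positive constants independent of $K$, and $O_P$ means bounded in probability. An event has *overwhelming* probability if its complement has probability $O(K^{-D})$ for every $D$.

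We write $X=\mathcal O(a)$ if, with overwhelming probability, $|X|\le aY$, where each moment of $Y$ is bounded uniformly in $K$ and in all indices. By the inequalities of Minkowski and Hölder, such bounds can be added and multiplied. A vector with $O(K)$ entries of size $\mathcal O(K^{-1/2})$ has norm $\mathcal O(1)$. For any $\epsilon>0$, an $\mathcal O(1)$ quantity is at most $K^\epsilon$ with overwhelming probability.

The two lemmas of this section use established methods: leaving out one row [12], and Gaussian conditioning [2, 13] in the orthonormal form of [14].

**Lemma 1.** *For both kinds of codes, with overwhelming probability, $|h^s|,|r^s|\le C\sqrt K$, $1-Q^s\ge c$ and $c\le A^s\le C$. Let $h^{s,\mu}$ be the AMP field computed with $S_\mu$ and $y_\mu$ set to zero. Then $r^s_\mu=\mathcal O(1)$ and $|h^s-h^{s,\mu}|=\mathcal O(1)$. If $|q-h^s|=\mathcal O(1)$ and $\psi$ is bounded and Lipschitz, then*

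$$\sum_lS_{\mu l}\psi(b_l,q_l)=\mathcal O(1),\qquad \sum_lS_{\mu l}^2\operatorname{sech}^2q_l=\beta(1-Q^s)+\mathcal O(K^{-1/2}). \tag{5}$$

*Proof.* With overwhelming probability, $\|S\|\le C$ and $|n|\le2\sqrt N$. If $|h^s|\le C\sqrt K$, half of its entries are bounded, so $1-Q^s\ge c$. The first assertions now follow from (3) by induction, and they also hold for the run without row $\mu$.

Let $D_s$ be the distance between the two runs' values of $(h^s,r^{s-1})$, omitting $r^{s-1}_\mu$. Their values of $Q^s$ and $A^s$ differ by at most $CD_s/\sqrt K$. Therefore

$$D_{s+1}\le C(D_s+|r_\mu^s|),$$

$$|r^s_\mu|\le C\big(|S_\mu\cdot(b-\tanh h^{s,\mu})|+|n_\mu|+D_s+|r_\mu^{s-1}|\big).$$

The scalar product is $\mathcal O(1)$ by independence, so induction applies again. For $q=h^{s,\mu}$, eq. (5) follows from moment bounds for independent sums. The Cauchy–Schwarz inequality extends it to the stated $q$. ∎

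**Lemma 2.** *For Gaussian codes, $\max_k|h_k^s|=O_P(\sqrt{\log K})$ and, for every Lipschitz $\psi$,*

$$\sum_k\psi(b_kh_k^s)=K\langle\psi\rangle_{E^s}+O_P(\sqrt K). \tag{6}$$

*For binary codes, (6) holds in expectation with error $o(K)$ if $\psi$ and its first four derivatives are bounded.*

*Proof.* Take Gaussian codes and condition on $b,n$. Put $d^s=b-m^s$ and $z^s=r^s/A^s$, so that

$$z^s=\sigma n+Sd^s+\beta(1-Q^s)r^{s-1},\qquad h^{s+1}=A^s(S^{\mathsf T}z^s+m^s).$$

Orthonormalise the finitely many $d^s$ into $v_0,v_1,\dots$ and the $z^s$ into $a_0,a_1,\dots$, choosing a new direction in case of dependence. Given the products computed so far, the block of $S$ orthogonal to the directions already used retains its Gaussian law. By adding independent normal components along those directions, we obtain independent standard Gaussian vectors $f_j,\gamma_i$ with

$$\sqrt NSv_j-f_j\in\operatorname{span}(a_i:i<j),\qquad \sqrt NS^{\mathsf T}a_i-\gamma_i\in\operatorname{span}(v_j:j\le i).$$

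The numbers $a_i\cdot f_j$ for $i<j$, and $\gamma_i\cdot v_j$ for $j\le i$, are standard normal. Also, $\sqrt Na_i\cdot Sv_j$ equals $\gamma_i\cdot v_j$ for $i<j$ and $a_i\cdot f_j$ otherwise. With $F=N^{-1/2}\sum f_jv_j^{\mathsf T}$ and $\Gamma=N^{-1/2}\sum\gamma_ia_i^{\mathsf T}$, this gives

$$Sd^s=(F+\Gamma^{\mathsf T})d^s+O_P(1),\qquad S^{\mathsf T}z^s=(\Gamma+F^{\mathsf T})z^s+O_P(1),$$

where vector errors are measured in norm.

We prove (6) by induction, together with the claim $z^s=\sigma n+Fd^s+O_P(1)$. Both hold at $s=0$. Assume them at $s$ and put $E=E^{s+1}$. We have $F^{\mathsf T}n=O_P(1)$, and $F^{\mathsf T}F$ is within $O_P(K^{-1/2})$ of the projection onto the span of the $v_j$. Hence

$$A^s=E+O_P(K^{-1/2}),\qquad |z^s|^2=N/E+O_P(\sqrt K),\qquad F^{\mathsf T}z^s=d^s+O_P(1).$$

It follows that

$$h^{s+1}=Eb+\sqrt E\sum_i\vartheta_i\gamma_i+O_P(1),\qquad \vartheta_i=a_i\cdot z^s/|z^s|.$$

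This bounds the largest entry.

The unit vector $\vartheta$ is random but has fixed dimension. For a family of functions Lipschitz in such a parameter, with square-integrable envelope and Lipschitz constant, centred sums of $K$ i.i.d. terms are uniformly $O_P(\sqrt K)$ [15, Example 19.7 and Corollary 19.35]. This proves (6) at $s+1$. Together with Gaussian integration by parts, it also gives

$$\gamma_i\cdot d^{s+1}=-K\sqrt E\,\mathrm{mmse}(E)\,\vartheta_i+O_P(\sqrt K).$$

Thus $\Gamma^{\mathsf T}d^{s+1}=-\beta(1-Q^{s+1})r^s+O_P(1)$, which proves the claim at $s+1$.

The binary case is an instance of universality [3, 4], and here Lindeberg's replacement of one entry at a time suffices. The proof of Lemma 1 applies to each intermediate matrix, with bounds independent of the replaced entry while it ranges over $[-1,1]$. Differentiating (3) shows inductively that the first four derivatives of $h^s$ and $r^s$ in this entry have norm $\mathcal O(1)$, while those of $Q^s$ are $\mathcal O(K^{-1/2})$. The fourth derivative of $K^{-1}\sum_k\psi(b_kh^s_k)$ is therefore $\mathcal O(K^{-1/2})$. Since the two laws share three moments, each of the $NK$ replacements changes its expectation by $O(K^{-5/2})$. ∎

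## 4 Propagating beliefs at coarse resolution

Fix an update $s$, a chip $\mu$ and a user $k$. For a real number $\zeta$, put

$$q_l=g^s_{\mu l}+\zeta S_{\mu l},\qquad \mathsf p_l(x_l)=\frac{e^{q_lx_l}}{2\cosh q_l},\qquad R_x=y_\mu-\sigma^2\zeta-S_\mu\cdot x.$$

Let $\mathsf p=\prod_l\mathsf p_l$, with expectation $\mathsf E$, and let $\mathsf p^k=\prod_{l\ne k}\mathsf p_l$. Completing the square in (2) gives the exact identity

$$u^{s+1}_{\mu k}=\zeta S_{\mu k}+\frac12\log\frac{Z_+}{Z_-},\qquad Z_\tau=\sum_{x:\,x_k=\tau}\mathsf p^k(x)\varphi_\sigma(R_x). \tag{7}$$

As in the saddle-point method, we choose $\zeta=\zeta_\mu$ so that $\mathsf ER_x=0$. This choice does not depend on $k$. For $\sigma>0$, Fourier inversion gives

$$Z_\tau=\frac1{2\pi}\int\hat c(\omega)\,\mathsf E[e^{i\omega R_x}\mid x_k=\tau]\,d\omega,\qquad \hat c(\omega)=e^{-\sigma^2\omega^2/2}. \tag{8}$$

Fix a small $\delta>0$ and put $\Omega=K^{2\delta}$. We define *low-pass BP* by (7) and (8), with this choice of $\zeta$ and with the integral restricted to $|\omega|\le\Omega$.

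**Proposition 3.** *Consider BP for binary codes, or low-pass BP for Gaussian codes. With overwhelming probability the messages are well defined and finite, and there are vectors $\hat r^{s-1}$ such that*

$$|g^s-h^s|=\mathcal O(1),\qquad |\hat r^{s-1}-r^{s-1}|=\mathcal O(1),\qquad u^s_{\mu k}=S_{\mu k}\hat r^{s-1}_\mu+\mathcal O(K^{-1}). \tag{9}$$

*This remains true if low-pass BP is run on data that differ entrywise from $(S,y)$ by $\mathcal O(K^{-10})$.*

*Proof.* The case $s=0$ is trivial. Assume (9) at $s$. Expanding $\tanh q_l$ about $g_l^s$ and using (5), we find, uniformly in $\zeta$,

$$\mathsf ER_x=y_\mu-S_\mu\cdot\tanh g^s+\beta(1-Q^s)\hat r_\mu^{s-1}-\zeta/A^s+(1+\zeta^2)\,\mathcal O(K^{-1/2}).$$

The vector $A^s(y-S\tanh g^s+\beta(1-Q^s)\hat r^{s-1})$ is within $\mathcal O(1)$ of $r^s$, so its entries are $\mathcal O(1)$. Since $\mathsf ER_x$ decreases strictly in $\zeta$, the root $\zeta_\mu$ exists, is unique and lies within $\mathcal O(K^{-1/2})$ of the corresponding entry. Thus $|(\zeta_\mu)_\mu-r^s|=\mathcal O(1)$ and $|q-h^s|=\mathcal O(1)$.

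Put $\phi(\omega)=\mathsf Ee^{i\omega R_x}$. Its factor for user $l$ has squared modulus $1-\operatorname{sech}^2q_l\,\sin^2(\omega S_{\mu l})$. By (5), $|\phi(\omega)|\le e^{-c\omega^2}$ as long as all $|\omega S_{\mu l}|\le\pi/2$. The same holds with factor $k$ omitted.

For binary codes, all $R_x$ lie in one coset of $d\mathbb Z$, where $d=2/\sqrt N$. Let $\nu$ be an independent variable on this coset with weights proportional to $\varphi_\sigma$. Then $Z_\tau$ is proportional to the probability that $R_x=\nu$ given $x_k=\tau$. Up to a factor independent of $\tau$, eq. (8) therefore holds with $\hat c(\omega)=\mathbb Ee^{-i\omega\nu}$ and the range $|\omega|\le\pi/d$. The part $|\omega|>\Omega$ is negligible by the preceding bound.

In this lattice case we still have

$$\hat c(\omega)=e^{-\sigma^2\omega^2/2}+O(d|\omega|).$$

This is trivial for $\sigma=0$. For $\sigma>0$, write the variable on the coset $a+d\mathbb Z$ as $a+dI_a$. By monotone likelihood ratio, $I_a$ decreases stochastically in $a$, and $I_{a+d}$ has the law of $I_a-1$. The variables on any two cosets can thus be coupled within distance $d$. The claim follows because $\mathcal N(0,\sigma^2)$ is a mixture of their laws.

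Both cases now reduce to the integrals $I^{(j)}=(2\pi)^{-1}\int_{-\Omega}^\Omega\omega^j\hat c\,\phi\,d\omega$. On this range, (5) and Taylor's formula give

$$\phi(\omega)=e^{-\beta(1-Q^s)\omega^2/2}+\mathcal O(K^{-1/2})e^{-c\omega^2}.$$

Consequently, with errors $\mathcal O(K^{-1/2})$,

$$I^{(0)}=\sqrt{A^s/2\pi},\qquad I^{(1)}=0,\qquad I^{(2)}=A^sI^{(0)}.$$

Put $a=\omega S_{\mu k}$ and $m=\tanh q_k$. Conditioning on $x_k=\tau$ multiplies $\phi$ by

$$\frac{\cos a-i\tau\sin a}{\cos a-im\sin a}=1+(\tau-m)(-ia+ma^2)+O(|a|^3).$$

Therefore

$$Z_\tau=I^{(0)}+(\tau-m)\big(-iI^{(1)}S_{\mu k}+I^{(2)}mS_{\mu k}^2\big)+\mathcal O(K^{-3/2}). \tag{10}$$

Define $\hat r^s_\mu=\zeta_\mu-iI^{(1)}/I^{(0)}$, which is real and independent of $k$. The middle term of (10) is $\mathcal O(K^{-1})$, and $q_k=g_k^s+\mathcal O(K^{-1/2})$. Hence (7) becomes

$$u^{s+1}_{\mu k}=S_{\mu k}\hat r_\mu^s+A^sS_{\mu k}^2\tanh g_k^s+\mathcal O(K^{-3/2}).$$

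Sum over $\mu$, use $\sum_\mu S_{\mu k}^2=1+\mathcal O(K^{-1/2})$, and compare with (3). This proves (9) at $s+1$. Perturbations of size $\mathcal O(K^{-10})$ are absorbed in the error terms. ∎

Proposition 3 gives the distance bound of Theorem 1 for binary codes. The BER statement follows from Lemma 2 on approximating the step function from above and below.

## 5 Propagating beliefs at fine resolution

The codes are now Gaussian. We have to account for the frequencies discarded in Section 4, although the beliefs entering a chip depend on that chip's own code through the cycles of the graph.

### 5.1 Separating the two scales

Put $\eta=K^{-30(t+1)}$ and write $S=\bar S+\eta G$. Here $\bar S$ and $G$ are independent, with i.i.d. centred Gaussian entries of variances $1/N-\eta^2$ and $1$. Run low-pass BP on $\bar S$ and $\bar y=\bar Sb+\sigma n$, and denote its quantities by $\bar u,\bar g,\bar R_x,\bar Z_\tau$.

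From now on $\zeta$, $q$ and $\mathsf p$ also refer to this run. They are measurable with respect to the $\sigma$-field $\mathcal F$ generated by $(\bar S,b,n)$. We write $\mathbb E_G$ and $\mathbb P_G$ for conditioning on $\mathcal F$.

Keep these beliefs but restore the true likelihood, by setting

$$R_x=\bar R_x+\eta\,G_\mu\cdot(b-x),\qquad W_x=\mathsf p^k(x)\varphi_\sigma(R_x),\qquad Z_\tau=\sum_{x:\,x_k=\tau}W_x.$$

Identity (7) holds for every $\zeta$, and the derivative of $\frac12\log(Z_+/Z_-)$ in each $q_l$ lies in $[-1,1]$. With $\epsilon_s=\max_{\mu,k}|u^s_{\mu k}-\bar u^s_{\mu k}|$, true BP therefore satisfies, with overwhelming probability,

$$\Big|u^{s+1}_{\mu k}-\zeta\bar S_{\mu k}-\frac12\log\frac{Z_+}{Z_-}\Big|\le NK\epsilon_s+K^2\eta. \tag{11}$$

Define the surprisal $J(x)=-\log\mathsf p^k(x)$. Let $\bar J$ and $\mathcal V$ be its mean and variance under $\mathsf p$.

**Lemma 4.** *Uniformly in $\mu$, $k$ and $s\le t$, with errors $O_P(\sqrt K)$,*

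$$\bar J=KH(E^s),\qquad J(b)=KH(E^s),\qquad \mathcal V=KV(E^s). \tag{12}$$

*With probability tending to one, the following also hold for all these indices.*

*(i) $\|\bar S\|\le C$ and $|q|\le C\sqrt K$. The numbers $|\zeta|$, $|q_l|$, $\sqrt K|\bar S_{\mu l}|$, $K|\bar Z_+-\bar Z_-|$ and $|\sum_l\bar S_{\mu l}q_l\operatorname{sech}^2q_l|$ are at most $K^{\delta/2}$.*

*(ii) $\bar Z_\pm$ and $v=\sum_l\bar S_{\mu l}^2\operatorname{sech}^2q_l$ lie in $[c,C]$. If $s\ge1$, at least $cK$ of the $|q_l|$ lie in $[1,2]$.*

*(iii) For $\Omega\le|\omega|\le K/\eta$ and $|\theta|\le K^\delta$,*

$$\sum_{l\ne k}\operatorname{sech}^2q_l\,\sin^2(\omega\bar S_{\mu l}+\theta q_l)\ge c\,\Omega^2.$$

*Proof.* Parts (i) and (ii) follow from Lemmas 1 and 2, eq. (10) and $|q-h^s|=\mathcal O(1)$.

By (9), $q_l=\bar g_l^s+(\zeta-\hat r_\mu^{s-1})\bar S_{\mu l}+\mathcal O(K^{-1})$. If $\psi'$ and $\psi''$ are bounded, Taylor's formula and (5) give

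$$\sum_l\psi(b_lq_l)=\sum_l\psi(b_l\bar g_l^s)+\mathcal O(1).$$

The sum on the right is common to all chips. By (6) and (9), it equals $K\langle\psi\rangle_{E^s}+O_P(\sqrt K)$. Taking $\psi(a)$ to be $\log(2\cosh a)-a\tanh a$, $\log(1+e^{-2a})$ and $a^2\operatorname{sech}^2a$ proves (12).

For (iii), condition on $h^{s,\mu}$, which is independent of $\bar S_\mu$. With overwhelming probability, at least half of its entries are bounded by a constant. For fixed $\omega,\theta$, the events

$$|\sin(\omega\bar S_{\mu l}+\theta h_l^{s,\mu})|\ge c\,\Omega/\sqrt K$$

are independent, and each has probability at least $1/2$ if $c$ is small. They therefore occur for $K/5$ of the bounded entries, except with exponentially small probability. A union bound over a grid of mesh $K^{-2}$ extends this to all $\omega,\theta$ in the stated ranges, with $c$ halved.

Finally, all but $o(K)$ indices satisfy $|q_l-h_l^{s,\mu}|\le K^{-1/2+\delta/2}$. For these, replacing $h_l^{s,\mu}$ by $q_l$ changes the phase by $o(\Omega/\sqrt K)$. ∎

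All the quantities in Lemma 4 are $\mathcal F$-measurable. We work on the event that (i)–(iii) hold and that the errors in (12) are at most $\sqrt K$ times a sufficiently slowly diverging sequence. By (i), $cK\le J(x)\le CK$ for every $x$.

### 5.2 Sums over candidates and pairs of candidates

The next lemma adapts the Fourier moment method for number partitioning [10] to nonuniform beliefs. Call a real function $\kappa(J,R)$ *admissible* if it is smooth in $J$ and

$$\sup_J\int|\partial_J^j\kappa(J,R)|\,dR\le C_j\qquad(j\ge0),$$

with constants independent of $K$. Put $\hat\kappa(J,\omega)=\int\kappa(J,R)e^{-i\omega R}dR$ and

$$\Psi_\tau[\kappa]=\frac1{2\pi}\int_{-\Omega}^{\Omega}\mathsf E\big[\hat\kappa(J(x),\omega)e^{i\omega\bar R_x}\mid x_k=\tau\big]\,d\omega. \tag{13}$$

In particular, $\Psi_\tau[\varphi_\sigma]=\bar Z_\tau$.

**Lemma 5.** *Let $\kappa,\kappa'$ be admissible. Put $X_x=\mathsf p^k(x)\kappa(J(x),R_x)$, and define $X'_x$ likewise. With sums over $x,x'\ne b$ such that $x_k=\tau$ and $x'_k=\tau'$,*

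$$\mathbb E_G\sum_xX_x=\Psi_\tau[\kappa]+O(\eta),\qquad \mathbb E_G\sum_{x\ne x'}X_xX'_{x'}=\Psi_\tau[\kappa]\Psi_{\tau'}[\kappa']+O(\eta).$$

*Proof.* We prove the second formula. The first is the same calculation in one variable. By Parseval's identity, $\mathbb E_GX_xX'_{x'}$ equals

$$\frac{\mathsf p^k(x)\mathsf p^k(x')}{(2\pi)^2}\iint\hat\kappa\,\hat\kappa'\,e^{i\omega\bar R_x+i\omega'\bar R_{x'}}\,e^{-\eta^2|\omega(b-x)+\omega'(b-x')|^2/2}\,d\omega\,d\omega'.$$

Since $b,x,x'$ are distinct, the pairs $(b_l-x_l,b_l-x'_l)/2b_l$ include at least two of $(1,0)$, $(0,1)$ and $(1,1)$. The squared norm in the exponent is therefore at least $\omega^2+\omega'^2$. We may thus restrict the integral to $|\omega|,|\omega'|\le K/\eta$, with exponentially small error. This square has polynomial area and $\max\mathsf p^k\le e^{-cK}$, so we may then restore the excluded pairs with exponentially small error too.

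Suppose that $|\omega|>\Omega$; the case $|\omega'|>\Omega$ is symmetric. After a smooth cutoff outside $0\le J\le CK$, admissibility gives

$$\hat\kappa(J,\omega)=\int e^{i\theta J}a_\omega(\theta)\,d\theta,\qquad |a_\omega(\theta)|\le C_j'K(1+|\theta|)^{-j}$$

for every $j$, and likewise for $\kappa'$. The part $|\theta|>K^\delta$ is smaller than every power of $1/K$.

For fixed $\theta,\theta'$, the sum over $x,x'$ factorises over users. In factor $l\ne k$, first fix $x'_l$. Up to a phase, the sum over $x_l$ is

$$\mathsf p_l(+1)d_+e^{-i\alpha_l}+\mathsf p_l(-1)d_-e^{i\alpha_l},\qquad \alpha_l=\omega\bar S_{\mu l}+\theta q_l,$$

where $d_\pm\in[0,1]$ come from the Gaussian factor. Its modulus is convex in $(d_+,d_-)$. Checking the four corners bounds it by $1-\frac14\operatorname{sech}^2q_l\sin^2\alpha_l$. By Lemma 4(iii), the product is at most $e^{-c\Omega^2}$, which is again negligible.

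On the remaining square $|\omega|,|\omega'|\le\Omega$, the Gaussian factor is $1+O(\eta^2K\Omega^2)$. Replacing it by one gives the product of the two integrals (13), with error $O(\eta)$. ∎

### 5.3 Agreement and recovery

We split the candidates by their surprisal, as in the theory of channel resolvability [16]. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $B=K^\delta$ and

$$\chi_k(J)=\sum_{e=\pm1}\mathsf p_k(e)\,\chi\big(J-\log\mathsf p_k(e)-L-B\big).$$

By Lemma 4(i), $\chi_k$ vanishes for $J\le L+B/2$. It equals one for $J\ge L+B+1$. Let

$$M_\tau=\Psi_\tau[\chi_k\varphi_\sigma],\qquad T_\tau=\sum_{x\ne b,\ x_k=\tau}\chi_k(J(x))W_x.$$

Since $W_x\le e^{L-J(x)}$, every term of $T_\tau$ is at most $e^{-B/2}$. The diagonal part of $T_\tau^2$ is therefore at most $e^{-B/2}T_\tau$, and Lemma 5 gives $\mathbb E_G(T_\tau-M_\tau)^2\le C\Omega\eta$. By Chebyshev's inequality and a union bound, with probability tending to one,

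$$|T_\tau-M_\tau|\le\eta^{1/3}\qquad\text{for all }\mu,k,\tau\text{ and }s\le t. \tag{14}$$

We also need the lower tail of $J$. Tilting $\mathsf p^k$ by $e^{-aJ}$, with $a\ge0$, multiplies its fields by $1+a$. The variance of $J$ becomes $\sum_{l\ne k}q_l^2\operatorname{sech}^2((1+a)q_l)\le\mathcal V$. Hence $\mathsf Ee^{-a(J-\bar J)}\le e^{a^2\mathcal V/2}$. Taking $a=d/\mathcal V$ for $d>0$, we obtain

$$\mathsf p(J\in I)\le e^{-d^2/2\mathcal V}\,\mathsf p^{(a)}(J\in I)\qquad\text{for }I\subset(-\infty,\bar J-d], \tag{15}$$

where $\mathsf p^{(a)}$ is the tilted law. Finally, for $x\ne b$ the variable $R_x$ is conditionally Gaussian with standard deviation at least $2\eta$, so

$$\mathbb E_GW_x\le\mathsf p^k(x)/\eta. \tag{16}$$

**Proof of Theorem 1 for Gaussian codes.** Let $s\le t-1$. By (12), both $\bar J-L$ and $J(b)-L$ are at least $cK$. Thus $W_b$ is exponentially small, and by (15) so is $\mathsf p(J\le L+B+1)$. It follows from (13) that $\bar Z_\tau-M_\tau$ is exponentially small. By (16) and Markov's inequality, the same holds for $Z_\tau-T_\tau$, simultaneously for all indices, with probability tending to one.

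Eqs. (11) and (14) now give $\epsilon_{s+1}\le NK\epsilon_s+C\eta^{1/3}$. Since $\epsilon_0=0$, with probability tending to one,

$$\epsilon_t\le K^{-10}. \tag{17}$$

Proposition 3 and Lemma 2 complete the proof. ∎

**Proof of Theorem 2.** Eq. (17) holds, trivially so if $t=0$. Take $s=t$. Since $\sigma$ is exponentially small, we may replace $H(E^t)$ by $H_t$ in (12). With probability tending to one,

$$\max_\mu|n_\mu|\le2\sqrt{\log K},\qquad \min_{\mu,k}|S_{\mu k}|\ge K^{-3}. \tag{18}$$

As $R_b=\sigma n_\mu-\sigma^2\zeta$, we have $Z_{b_k}\ge W_b\ge K^{-3}e^{L-J(b)}$. By (16), $Z_{-b_k}\le K^3/\eta$ for all $\mu,k$, with probability tending to one. Since $(L-J(b))/\sqrt K\to\infty$, eq. (11) gives

$$b_ku^{t+1}_{\mu k}\ge\sqrt K\qquad\text{for all }\mu,k.$$

On the event (18), this property passes deterministically from each update to the next. Indeed, the incoming beliefs then give mass at most $Ke^{-2(N-1)\sqrt K}$ to candidates that differ from $b$ outside $k$. The ratio of the wrong sum to the right sum in (2) is therefore at most

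$$2e^{n_\mu^2/2}\Big[e^{-(n_\mu+2b_kS_{\mu k}/\sigma)^2/2}+Ke^{-2(N-1)\sqrt K}\Big]\le e^{-2\sqrt K}$$

for large $K$. ∎

### 5.4 Collapse

We now prove Theorem 3. By Theorem 1 and passage to subsequences, we may assume $L/K\to H_t$. Then (17) holds and $\sigma$ is exponentially small. Take $s=t$ and put

$$\lambda=K^{-(1+\xi^2)/2}.$$

We write $\lesssim$ for inequality up to a factor $K^{C\delta}$, with $C$ independent of $\delta$. We take $\delta$ sufficiently small in terms of $\xi$.

Apply (15) with $d=(\xi-o(1))\sqrt{V_tK\log K}$. Under the tilted law, $J$ is a sum of independent terms with bounded third central moments and, by Lemma 4(ii), total variance at least $cK$. The Berry–Esseen theorem bounds the tilted mass of any unit interval by $C/\sqrt K$. Hence

$$\mathsf p(J\le L+B+1)\lesssim\lambda\sqrt K,\qquad \sup_{\ell\le L+B+1}\mathsf p(\ell-1\le J\le\ell)\lesssim\lambda. \tag{19}$$

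Changing $\tau$ in (13) leaves $J$ unchanged and shifts $\bar R_x$ by $\pm2\bar S_{\mu k}$. Therefore

$$|\bar Z_\tau-M_\tau|\lesssim K^{-\xi^2/2},\qquad |(\bar Z_+-M_+)-(\bar Z_--M_-)|\lesssim\lambda.$$

It follows that $c\le M_\tau\le C$, that $|M_+-M_-|\lesssim K^{-1/2}$, and that

$$\big|\log(M_+/M_-)-\log(\bar Z_+/\bar Z_-)\big|\lesssim\lambda. \tag{20}$$

For $x\ne b$ with $x_k=\tau$, define

$$Y_x=\log\Big(1+\frac{(1-\chi_k(J(x)))W_x}{M_\tau}\Big),\qquad U_\tau=\log\Big(1+\sum_{x\ne b,\ x_k=\tau}(e^{Y_x}-1)\Big).$$

By (12), $W_b\le e^{-\sqrt K}$. So (14) gives $\log Z_\tau=\log M_\tau+U_\tau+O(\eta^{1/3})$. Restoring the chip index and using (11), we obtain, with probability tending to one and uniformly in $k$,

$$g_k^{t+1}=D_k+\frac12\sum_\mu\Delta_\mu+o(1), \tag{21}$$

where

$$D_k=\sum_\mu\Big(\zeta_\mu\bar S_{\mu k}+\frac12\log\frac{M_{\mu,+}}{M_{\mu,-}}\Big),\qquad \Delta_\mu=U_{\mu,+}-U_{\mu,-}.$$

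The term $D_k$ is $\mathcal F$-measurable. Given $\mathcal F$, each $\Delta_\mu$ depends only on $G_\mu$, so the $\Delta_\mu$ are conditionally independent.

**The mean of the random part.** We have $Y_x=\mathsf p^k(x)\kappa_\tau(J(x),R_x)$, where

$$\kappa_\tau(J,R)=e^J\log\big(1+(1-\chi_k(J))e^{-J}\varphi_\sigma(R)/M_\tau\big).$$

The function $a^{-1}\log(1+a)$ is smooth at zero and has bounded derivatives of all orders in $\log a$. Where $\chi_k$ varies, $e^{-J}\varphi_\sigma\le1$. Hence $|\partial_J^j\kappa_\tau|\le C_j\varphi_\sigma$, and $\kappa_\tau$ is admissible. Since $\log(1+a)\le\min(a,\sqrt a)$,

$$\int\kappa_\tau\,dR\le C\,\mathbf 1\{J\le L+B+1\}\min\big(1,e^{(J-L)/2}\big).$$

Also, $|\kappa_+-\kappa_-|\le C|M_+-M_-|\kappa_+$. Eqs. (13) and (19) therefore give

$$|\Psi_\tau[\kappa_\tau]|\lesssim\lambda,\qquad |\Psi_+[\kappa_+]-\Psi_-[\kappa_-]|\lesssim\lambda K^{-1/2}. \tag{22}$$

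For $a,a'\ge0$, a comparison of mixed derivatives shows that

$$0\le\log(1+a)+\log(1+a')-\log(1+a+a')\le\log(1+a)\log(1+a').$$

By induction, with sums over the candidates that enter $U_\tau$,

$$0\le\sum_xY_x-U_\tau\le\sum_{x\ne x'}Y_xY_{x'}. \tag{23}$$

In particular, Lemma 5 gives $\mathbb E_GU_\tau\lesssim\lambda+\eta$.

If $\xi>1$, then $K\lambda$ is a negative power of $K$. By (20) and (21), $K^{-1}\sum_k|g_k^{t+1}-\bar g_k^{t+1}|\to0$ in probability. Proposition 3 and Lemma 2 then prove part (a).

From now on $\xi<1$ and $L=L_\xi$, so $K^{-1}\ll\lambda\ll K^{-1/2}$. Lemma 5, (22) and (23) give

$$\mathbb E_G\sum_{x\ne x'}Y_xY_{x'}\lesssim\lambda^2,\qquad |\mathbb E_G\Delta_\mu|\lesssim\lambda K^{-1/2}\le K^{-1}, \tag{24}$$

where the pair sum now includes both values of $x_k$ and $x_k'$. By (16), $\mathbb E_Ge^{U_\tau}\le C/\eta$. Splitting at $U_\tau=K^\delta$, we also get

$$\mathbb E_G\big(|\Delta_\mu|^2+|\Delta_\mu|^3\big)\lesssim\lambda. \tag{25}$$

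**The variance of the random part.** There is a constant $C_1$ such that $Y_x\ge1$ whenever $J(x)\le L-C_1$ and $|R_x|\le\sigma$. To count such candidates, take a nonzero real Schwartz function $\psi$ with Fourier support in $[-1/4,1/4]$, and put

$$f(a)=\big(1-(a-a_0)^2/\ell^2\big)\,\psi(a-a_0)^2,\qquad a_0=-\ell-C_1.$$

Choose the constant $\ell$ so large that $\hat f(0)=\int f>0$. Then $\hat f$ is supported in $[-1/2,1/2]$, and $f\le0$ outside $[-2\ell-C_1,-C_1]$. The kernel

$$\kappa_0(J,R)=f(J-L)\,\mathbf 1\{|R|\le\sigma\}/2\sigma$$

is admissible and satisfies $\mathsf p^k(x)\kappa_0(J(x),R_x)\le C\,\mathbf 1\{Y_x\ge1\}$. Up to an exponentially small error,

$$\Psi_+[\kappa_0]=\frac1{(2\pi)^2}\int_{-\Omega}^\Omega\int_{-1/2}^{1/2}\hat f(\theta)\,\mathsf E\big[e^{i\theta(J-L)+i\omega\bar R_x}\mid x_k=1\big]\,d\theta\,d\omega.$$

If $|\theta|>K^{-1/2+3\delta}$, each user with $1\le|q_l|\le2$ has $|\sin(\theta q_l+\omega\bar S_{\mu l})|\ge|\theta|/2$. The expectation is then at most $e^{-cK\theta^2}$ in modulus, which is negligible.

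The remaining region has area $\lesssim K^{-1/2}$. On it, Taylor expansion of each factor shows that the expectation equals

$$\exp\big(i\theta(\bar J-L)-\tfrac12\mathcal V\theta^2-\tfrac12v\omega^2\big)+O(K^{-1/2+C\delta}).$$

The mixed term $\theta\omega\sum_l\bar S_{\mu l}q_l\operatorname{sech}^2q_l$ is included in the error by Lemma 4(i). Integrating and using (12),

$$\Psi_+[\kappa_0]=\frac{\hat f(0)}{2\pi\sqrt{\mathcal Vv}}\,e^{-(\bar J-L)^2/2\mathcal V}+O(K^{-1+C\delta})=\lambda K^{o(1)}.$$

By Lemma 5, $\sum_{x\ne b,\,x_k=1}\mathbb P_G(Y_x\ge1)\ge\lambda K^{-o(1)}$.

Suppose that one such $x$ has $Y_x\ge1$ and that all other $Y_{x'}$ sum to at most $1/2$. Then $U_+\ge1$ and $U_-\le1/2$. These events are disjoint for different $x$, so Markov's inequality and (24) give

$$\mathbb P_G(\Delta_\mu\ge\tfrac12)\ge\sum_{x\ne b,\ x_k=1}\mathbb P_G(Y_x\ge1)-2\,\mathbb E_G\sum_{x\ne x'}Y_xY_{x'}\ge\lambda K^{-o(1)}.$$

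Together with (24) and (25), this shows that the conditional variance $\varsigma_k^2$ of $\sum_\mu\Delta_\mu$ satisfies

$$K\lambda\lesssim\varsigma_k^2\lesssim K\lambda,\qquad K\lambda=K^{(1-\xi^2)/2}. \tag{26}$$

**The remaining part of the field.** The average in the definition of $\chi_k$ lets us write

$$M_\tau=\frac1{2\pi}\int_{-\Omega}^\Omega e^{-\sigma^2\omega^2/2}\,\mathsf E\Big[\chi(-\log\mathsf p(x)-L-B)\,e^{i\omega(\bar R_x+\bar S_{\mu k}(x_k-\tau))}\Big]d\omega.$$

Here $k$ appears only in the last exponent. Expanding in $\bar S_{\mu k}$ gives numbers $M$ and $M'$, independent of $k$ and with $|M'|\lesssim1$, such that

$$|M_\pm-M|\lesssim K^{-1/2},\qquad |M_+-M_--\bar S_{\mu k}M'|\lesssim K^{-1}.$$

Put $\rho_\mu=\zeta_\mu+M'/2M$. Then $|\rho_\mu|\lesssim1$ and $|D_k-(\bar S^{\mathsf T}\rho)_k|\lesssim1$. Since $\|\bar S\|\le C$, it follows that $|D_k|\lesssim1$ for all but $o(K)$ users.

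For each of these users, (24) and (26) show that $D_k$ and the conditional mean of $\sum_\mu\Delta_\mu$ are $o(\varsigma_k)$. By (25), the Lyapunov ratio of this sum is $\lesssim(K\lambda)^{-1/2}$, which tends to zero. Hence (21) shows that $2g_k^{t+1}/\varsigma_k$ is asymptotically standard normal given $\mathcal F$.

Since $b_k$ is $\mathcal F$-measurable, averaging over users gives $P_b^{t+1}\to1/2$. The size of the field follows from (26) and the symmetry between users, because $\delta$ is arbitrarily small. ∎

## 6 Comparison of the two algorithms and discussion

For Gaussian codes and fixed $t\ge1$, the table gives the limiting BER at update $t+1$ when $L=KH_t-\xi\sqrt{V_tK\log K}$. The noise decreases down the table, and $E^{t+1}$ takes its noiseless value.

| Range | BP, eq. (2) | AMP, eq. (3) |
|---|---|---|
| $\xi>1$ | $\Phi(-\sqrt{E^{t+1}})$ | $\Phi(-\sqrt{E^{t+1}})$ |
| $0<\xi<1$ | $1/2$ | $\Phi(-\sqrt{E^{t+1}})$ |
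| $\xi<0$ | $0$ | $\Phi(-\sqrt{E^{t+1}})$ |

Three conclusions can be drawn. Firstly, the argument of [1] is justified for the system considered there. With binary codes and a fixed number of updates, the central limit step changes a typical field by at most order $K^{-1/2}$, however small the noise.

Secondly, the two code ensembles are interchangeable in the density evolution of AMP, but not for BP. With Gaussian codes and exponentially small noise, the full sums in (2) extract information that the simplification discards, and BP can succeed at loads above the threshold of AMP.

Finally, the short cycles can do harm. On a graph without cycles, successive BP updates compute exact posteriors from increasing sets of observations, so the BER cannot increase. In the middle row of the table it increases from $\Phi(-\sqrt{E^t})$ to $1/2$, and the simplified algorithm is strictly better than the one it approximates.

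We have not determined the behaviour at the edges $\xi=0$ and $\xi=1$, nor whether BP ever recovers after a collapse. Apart from the persistence in Theorem 2, our results concern a fixed number of updates.
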